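\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\LARGE Dimensionality-Dependent Rates Beyond $n^{-1/2}$\\[2mm] for $k$-Dimensional Coding Schemes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Keywords:} Individual convergence rate, learning curve, covering number, $k$-dimensional coding schemes, empirical risk minimization, $k$-means clustering, vector quantization.

\begin{center}{\bf Abstract}\end{center}
Non-negative matrix factorization, dictionary learning, sparse coding and $k$-means clustering can all be learned from $n$ observations with excess reconstruction error about $n^{-1/2}$. This order is minimax optimal for $k$-means, but the sources that prove it change with $n$. How much faster can one learn from a source that is fixed, bounded and otherwise arbitrary? We answer this question for data of finite dimension $m$, counting sample sizes on a logarithmic scale. For empirical risk minimization, the expected excess errors $\varepsilon_n$ satisfy $\sum_n\varepsilon_n/\sqrt n<\infty$ on every source, and this test is sharp. The gain over $n^{-1/2}$ is therefore one logarithm. A randomized rule gains much more. On every source it reaches the error $n^{-\lambda_n}$, with $\lambda_n=1/2+\kappa/\sqrt{\ln n}$, with limiting frequency at least $e^{-8mk\kappa^2}$. For $k$-means with any $m\ge1$ and $k\ge2$, no rule can guarantee a frequency above $e^{-mk\kappa^2/180}$. Hence the best exponent is $\lambda_n=1/2+\Theta(1/\sqrt{mk\ln n})$. The dimensionality enters the rate itself, and no such exponent can be guaranteed independently of it.

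\section{Introduction}
A $k$-dimensional coding scheme (Maurer \& Pontil, 2010) is given by a \emph{codebook} $Y\subset\R^k$ and a class $\cT\subset\R^{m\times k}$ of \emph{implementations}. An implementation $T$ represents $x\in\R^m$ with the \emph{reconstruction error}
\[f_T(x)=\min_{y\in Y}\|x-Ty\|^2 .\]
The standard basis as codebook gives $k$-means clustering and vector quantization. An $\ell_p$ ball gives dictionary learning and sparse coding. Sign constraints on $Y$ and $\cT$ give non-negative matrix factorization (NMF).

Let $x_1,x_2,\ldots$ be independent draws from a distribution $\mu$, called the \emph{source}, and let $\mu_n$ be the empirical measure of the first $n$. We write $\mu f=\int f\,d\mu$ and
\[R(T)=\mu f_T,\qquad R_n(T)=\mu_nf_T,\qquad \cE(T)=R(T)-\inf_{\cT}R .\]
A \emph{rule} is a sequence of possibly randomized maps from $(x_1,\ldots,x_n)$ to an implementation $\hat T_n\in\cT$. \emph{Empirical risk minimization} (ERM) returns a minimizer $T_n$ of $R_n$.

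Liu, Tao and Xu (2016) asked what is gained when $m$ is finite. They also sought rates with an exponent $\lambda_n$ that exceeds $1/2$ at every finite $n$ and tends to $1/2$. We show that the two questions are linked. For the excess error $\cE$, such an exponent is available on every bounded source at most sample sizes, and the best possible value of $\lambda_n-1/2$ is determined by the dimensionality.

\subsection{Related work}
Earlier results are of four kinds.
\begin{itemize}
\item Distribution-free upper bounds. Maurer and Pontil (2010), Gribonval et al.\ (2015) and Liu et al.\ (2016) control $\sup_T|R(T)-R_n(T)|$. Their bounds have order $n^{-1/2}$ or $\sqrt{\ln n/n}$ in the sample size.
\item Minimax lower bounds. Bartlett, Linder and Lugosi (1998) proved that $n^{-1/2}$ is the minimax order for $k$-means with $k\ge3$; see also Antos (2005). A recent preprint determines the dependence on $m$ and $k$ (\emph{Optimal rates for learning $k$-means}, 2027).
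\item Fast rates for regular sources. Orders $1/n$ or $\ln n/n$ are known for $k$-means when the source has finite support, a non-degenerate Hessian at the optimum, or a margin (Pollard, 1982; Antos, Gy\"orfi \& Gy\"orgy, 2005; Levrard, 2013, 2015). These results do not cover an arbitrary source.
\item Universal rates. Bousquet et al.\ (2021) classify learning curves for a fixed distribution in realizable classification. In the agnostic case, Hanneke and Xu (2025) prove that ERM over an infinite VC class has excess error $o(n^{-1/2})$, and that any prescribed $o(n^{-1/2})$ rate fails for some distribution at infinitely many $n$. Hanneke and Moran (2026) treat general learners.
\end{itemize}
The last line of work is closest to ours. It leaves open how often the slow behavior can occur, and what rate holds at the other sample sizes. We answer both questions. Our upper bounds use only covering numbers, so they apply to VC classes too. As far as we know, they are new there as well.

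Section~\ref{s:mot} formulates the problem and Section~\ref{s:main} states the theorems. Section~\ref{s:app} specializes them, Section~\ref{s:proofs} contains the proofs, and Section~\ref{s:conc} lists what remains open.

\section{Motivation}\label{s:mot}
Throughout, $Y$ and $\cT$ are compact, and sources are supported in a fixed ball. We assume that $\|Te_i\|\le c$ for all columns of all $T\in\cT$, that $\|y\|_1\le\Lambda$ on $Y$, and that $0\le f_T\le b$ on the ball.

Theorem~3 of Liu et al.\ (2016) bounds $\sup_T|R(T)-R_n(T)|$, and hence $\cE(T_n)$, by a quantity of order $\sqrt{mk\ln(mkn)/n}$. Their Theorem~5 displays an exponent above $1/2$ by moving a variance factor into the exponent. No bound on the uniform deviation can be $o(n^{-1/2})$, because the central limit theorem prevents this as soon as one loss has positive variance. A faster rate must concern the excess error directly.

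The minimax lower bounds do not exclude such a rate, since they use a new source for every $n$. A learning curve belongs to one source. That source can be difficult at some sample sizes, but it need not be able to stay difficult. To measure this, we give every order of magnitude of $n$ the same weight, as a plot with a logarithmic axis does.

\begin{defn}
The \emph{frequency} with which a rule attains the exponents $(\lambda_n)$ on a source, up to sample size $N$, is
\[S_N=\frac1{\ln N}\sum_{n=3}^N\frac1n\,P\left\{\cE(\hat T_n)\le n^{-\lambda_n}\right\}.\]
\end{defn}
Up to $o(1)$, this is the probability of success when $\ln n$ is uniform on $[0,\ln N]$. We look for the largest exponents that one rule attains with high limiting frequency on every source.

\section{Main results}\label{s:main}
We use the following form of the covering number.

\begin{defn}
Let $\mathcal N(F,\xi)$ be the least $K$ such that, for every probability measure $\nu$, the class $F$ can be partitioned into at most $K$ cells of $L_2(\nu)$-diameter at most $\xi$. A loss class $F=\{f_T:T\in\cT\}$ has \emph{type} $(b,A,d)$, where $A\ge e$ and $d\ge1$, if its values lie in $[0,b]$ and
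\[\mathcal N(F,b\xi)\le(A/\xi)^d\qquad(0<\xi\le1).\]
\end{defn}

The next lemma is a variant of Lemma~1 of Liu et al.\ (2016).

\begin{lema}\label{l:cover}
The loss class of a $k$-dimensional coding scheme has type $(b,A,mk)$ with $A=e+8c\Lambda/\sqrt b$. The partitions can be chosen independently of $\nu$.
\end{lema}

The two upper bounds below hold for every loss class of type $(b,A,d)$. We make the usual measurability assumptions, which are automatic for coding schemes. We begin with ERM.

\begin{thm}[main result one]\label{t:erm}
Let the loss class have type $(b,A,d)$. For every source and every choice of empirical minimizers $T_n$,
\[\sum_{n\ge1}\frac{\E\,\cE(T_n)}{\sqrt n}\ \le\ \sum_{j\ge0}\ \max_{2^j\le n<2^{j+1}}\sqrt n\,\E\,\cE(T_n)\ \le\ Cb\sqrt{d\ln A},\]
where $C$ is an absolute constant.
\end{thm}

\begin{remk}
Uniform convergence bounds each term of the middle series by $Cb\sqrt{d\ln A}$. Theorem~\ref{t:erm} bounds the whole series by the same quantity. In particular, no source can keep the expected excess error of ERM above $1/(\sqrt n\ln n)$ for all large $n$.
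\end{remk}

Summability cannot be replaced by any stronger decay condition, even for two-level scalar quantizers.

\begin{thm}\label{t:ermlow}
Consider $k$-means with $m\ge1$ and $k\ge2$. For every summable positive sequence $(a_j)$ there is a source in the unit ball on which every ERM satisfies
\[P\left\{\cE(T_n)>a_{\lfloor\log_2n\rfloor}/\sqrt n\right\}\to1\qquad(n\to\infty).\]
\end{thm}

\begin{remk}
These theorems identify the exponent of ERM. By Theorem~\ref{t:erm}, Markov's inequality and Kronecker's lemma, ERM attains
\[\lambda_n=\frac12+\frac{\ln\ln n}{\ln n}\]
with $S_N\to1$ on every source. If $\ln\ln n$ is multiplied by $1+\epsilon$, then Theorem~\ref{t:ermlow} with $a_j=(j+1)^{-1-\epsilon/2}$ gives a source with $S_N\to0$. Concentrating $(a_j)$ on a sparse set shows that every prescribed $o(n^{-1/2})$ rate fails infinitely often on some source. Some averaging over $n$ is therefore necessary.
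\end{remk}

A different rule does much better. Fix $\kappa>0$. For $j\ge1$, let \emph{stage} $j$ consist of the $n$ with $2^{j-1}\le\ln n<2^j$, let $n_j$ be its smallest member, and put
\[L_j=\kappa2^{j/2},\qquad \xi_j=4^{-j}e^{-L_j}.\]
For $n$ in stage $j$, the \emph{random cell rule} takes three steps.
\begin{enumerate}
\item Using only $x_1,\ldots,x_{n_j}$, partition $\cT$ into at most $(A/\xi_j)^d$ cells whose losses have $L_2(\mu_{n_j})$-diameter at most $b\xi_j$. The partition is the same throughout the stage. For a coding scheme it can be fixed in advance.
\item Call a cell $Q$ \emph{plausible} if $\inf_QR_n\le\inf_{\cT}R_n+b2^j/\sqrt n$.
\item Draw a plausible cell uniformly at random, and minimize $R_n$ over it to accuracy $b/n$.
\end{enumerate}

\begin{thm}[main result two]\label{t:rule}
Let the loss class have type $(b,A,d)$, and let
\begin{equation}\label{e:lambda}
\lambda_n=\frac12+\frac{\kappa}{\sqrt{\ln n}} .
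\end{equation}
As $N\to\infty$, the random cell rule satisfies
\[S_N\ge e^{-8d\kappa^2}-o(1)\]
uniformly over all sources. If it is run with $L_j=2^{aj}$ for some $0<a<1/2$, then it attains $\lambda_n=1/2+(\ln n)^{a-1}$ with $S_N\to1$, again uniformly.
\end{thm}

\begin{remk}
The error in (\ref{e:lambda}) is $n^{-1/2}e^{-\kappa\sqrt{\ln n}}$, which improves on $n^{-1/2}$ by more than any power of $\ln n$. No margin, smoothness or uniqueness is assumed. The output always minimizes $R_n$ to within $O(\ln n/\sqrt n)$, so the usual guarantee holds up to a logarithm at every $n$.
\end{remk}

Both the factor $1/\sqrt{\ln n}$ and the dependence on $d=mk$ are optimal.

\begin{thm}[main result three]\label{t:low}
Consider $k$-means with $m\ge1$ and $k\ge2$, and let $\lambda_n$ be given by (\ref{e:lambda}) with any $\kappa>0$. For every rule there is a source in the unit ball with
\[\limsup_{N\to\infty}S_N\le e^{-mk\kappa^2/180}.\]
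\end{thm}

\begin{remk}
Since $\kappa$ is arbitrary, no constant exponent $\lambda>1/2$ can be guaranteed with a fixed positive frequency. Since $m$ is arbitrary, the same is true of (\ref{e:lambda}), for every $\kappa>0$, in an infinite-dimensional Hilbert space. To see this, take sources in an $m$-dimensional subspace and project the output onto it. Thus Theorem~\ref{t:rule} has no dimensionality-independent counterpart.
\end{remk}

\section{Applications}\label{s:app}
In the first three subsections, sources lie in the unit ball. Theorem~\ref{t:rule} then applies with $d=mk$ and gives the limiting frequency $e^{-8mk\kappa^2}$.

\subsection{Non-negative matrix factorization}
Normalize the non-negative columns of $T$ to unit length. Optimal codes then have norm at most one (Maurer \& Pontil, 2010), so $b=c=1$ and $\Lambda=\sqrt k$. Theorem~\ref{t:erm} gives
\[\sum_n n^{-1/2}\,\E\,\cE(T_n)\le C\sqrt{mk\ln(ek)} .\]

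\subsection{Dictionary learning and sparse coding}
Let $Y=\{y:\|y\|_p\le s\}$ with $p\ge1$, and let the columns have norm at most one. Then $b=c=1$ and $\Lambda=sk^{1-1/p}$. The same series is at most $C\sqrt{mk\ln(e+sk^{1-1/p})}$. No incoherence or identifiability condition is needed.

\subsection{Vector quantization and $k$-means clustering}
Centers may be confined to the unit ball, so $c=\Lambda=1$ and $b=4$. The series is at most $C\sqrt{mk}$. Theorems~\ref{t:rule} and~\ref{t:low} together give the optimal exponent.

\begin{thm}
Let $m\ge1$, $k\ge2$ and $0<\delta<1$. Let $\kappa^*$ be the supremum of the $\kappa$ for which some $k$-means rule attains (\ref{e:lambda}) with $\liminf_NS_N\ge1-\delta$ on every source in the unit ball. Then
\[\sqrt{\frac{1}{8mk}\ln\frac1{1-\delta}}\ \le\ \kappa^*\ \le\ \sqrt{\frac{180}{mk}\ln\frac1{1-\delta}} .\]
\end{thm}
For $\delta\le1/2$, the best value of $\lambda_n-1/2$ is thus $\sqrt{\delta/(mk\ln n)}$ up to absolute constants.

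\subsection{Classification}
For a class of VC dimension $V\ge1$, every $\epsilon$-separated set in $L_1(\nu)$ has at most $e(V+1)(2e/\epsilon)^V$ members (Haussler, 1995). Its zero-one losses therefore have type $(1,4e,2V)$. The series for ERM is at most $C\sqrt V$, and the random cell rule attains (\ref{e:lambda}) with limiting frequency at least $e^{-16V\kappa^2}$. Remark~\ref{r:vc} gives a class of VC dimension $V$ for which no rule with values in the class can guarantee more than $e^{-V\kappa^2/30}$.

\section{Proofs}\label{s:proofs}
\subsection{Maximal inequalities}
Let $F$ have type $(1,A,d)$, let $0<\xi\le1$, and put $H=d\ln(A/\xi)$. Let $\mathbb G$ be the centered Gaussian process on $F$ with covariance $\mu(ff')-\mu f\,\mu f'$. With suprema over the pairs $f,f'\in F$ satisfying $\|f-f'\|_{L_2(\mu)}\le\xi$, and with an absolute constant $C$,
\begin{align}
\E\sup|(\mu_n-\mu)(f-f')|&\le C\left(\xi\sqrt{H/n}+H/n\right),\label{e:max}\\
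\E\sup|\mathbb Gf-\mathbb Gf'|&\le C\xi\sqrt H .\label{e:dud}
\end{align}
The first inequality is Corollary~5.1 of Chernozhukov, Chetverikov and Kato (2014), applied to the class of differences. The second is the entropy bound of Dudley (1967).

We also need a Gaussian comparison. Its proof is Lindeberg's method with a soft maximum, as in Chatterjee (2005).

\begin{lema}\label{l:lin}
Let $\zeta_1,\ldots,\zeta_n$ be i.i.d.\ centered vectors in $[-1,1]^K$, and let $G$ be a centered Gaussian vector with the same covariance. If $\ln K\le H$ and $0<H\le n$, then for every $o\in\R^K$,
\[\Big|\E\max_l\Big(\frac1n\sum_i\zeta_{il}-o_l\Big)-\E\max_l\Big(\frac{G_l}{\sqrt n}-o_l\Big)\Big|\le C(H/n)^{2/3}.\]
\end{lema}

\emph{Proof.} Put $\beta=(n^2H)^{1/3}\le n$ and $\Psi(z)=\beta^{-1}\ln\sum_le^{\beta(z_l-o_l)}$. This differs from $\max_l(z_l-o_l)$ by at most $H/\beta$. We replace the summands $\zeta_i/n$ one at a time by independent copies of $G/n$.

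At one step, let $z$ be the sum of the other summands, and let $v$ be either version of the current one. Let $\pi^\theta$ be the probability vector proportional to $e^{\beta(z_l+\theta v_l-o_l)}$. The third derivative of $\theta\mapsto\Psi(z+\theta v)$ is $\beta^2$ times the third central moment of $(v_l)$ under $\pi^\theta$. Its absolute value is at most $8\beta^2\sum_l\pi_l^\theta|v_l|^3$.

Jensen's inequality gives $\pi^\theta_l\le\pi^0_le^{\theta\beta(v_l-\bar v)}$, where $\bar v=\sum_l\pi_l^0v_l$. Given $z$, each of $nv_l$ and $n\bar v$ is either bounded by one or centered Gaussian with variance at most one. As $\beta\le n$, the expected absolute third derivative is at most $C\beta^2/n^3$ for $0\le\theta\le1$. The Taylor terms up to order two have the same expectation for both versions of $v$. The total error is thus at most $2H/\beta+C\beta^2/n^2$. \qed

\subsection{Proof of Lemma \ref{l:cover}}
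Use the norm $|T|=\max_i\|Te_i\|$. Since $\sqrt{f_T(x)}$ is the distance from $x$ to $TY$, we have $|\sqrt{f_T}-\sqrt{f_{T'}}|\le\Lambda|T-T'|$, and so $|f_T-f_{T'}|\le2\sqrt b\,\Lambda|T-T'|$.

Put $\eta=\xi\sqrt b/(4\Lambda)$. By comparison of volumes, a maximal $\eta$-separated subset of $\cT$ has at most $(1+2c/\eta)^{mk}\le(A/\xi)^{mk}$ points. Assign each $T$ to a nearest such point. The resulting cells of losses have diameter at most $b\xi$ in the supremum norm. \qed

\subsection{Proof of Theorem \ref{t:erm}}
We bound the excess error at size $n$ by the decrease of one monotone function. This telescoping is modeled on the mean-width analysis of the Steiner point in convex body chasing (Bubeck et al., 2020; Sellke, 2020).

\emph{Proof.} The first inequality holds because the reciprocals in a dyadic block sum to at most one. For the second, take $b=1$ and put $d_0=d\ln A$. Define
\[V_n(\theta)=\sup_T\,[R(T)-R_n(T)-\theta\cE(T)],\qquad \Gamma(s)=\E\sup_T\,[\mathbb Gf_T-s\cE(T)].\]
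The function $\Gamma$ is non-increasing on $[0,\infty)$. It is non-negative because $\inf\cE=0$, and $\Gamma(0)\le C\sqrt{d_0}$ by (\ref{e:dud}).

For $\theta=1$, the expression in $V_n$ equals $\inf R-R_n(T)$, so $T_n$ maximizes it. Using $T_n$ in $V_n(1/2)$ gives
\begin{equation}\label{e:offset}
\cE(T_n)\le2\,[V_n(1/2)-V_n(1)].
\end{equation}

Let $n\ge d_0$, $\xi=d_0/n$ and $H=d_0\ln(en/d_0)$. Then $d\ln(A/\xi)\le H\le n$. Partition $F$ into at most $e^H$ cells of $L_2(\mu)$-diameter at most $\xi$, and choose one member of each. Within a cell, $\cE$ varies by at most $\xi$. By (\ref{e:max}) and (\ref{e:dud}), restricting the suprema to these members changes $\E V_n(\theta)$ and $\Gamma(\theta\sqrt n)/\sqrt n$ by at most $CH/n$, for $\theta\in\{1/2,1\}$. Lemma~\ref{l:lin} now gives
\[\left|\E V_n(\theta)-\Gamma(\theta\sqrt n)/\sqrt n\right|\le C(H/n)^{2/3}.\]
With (\ref{e:offset}), this yields
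\[\sqrt n\,\E\,\cE(T_n)\le2\left[\Gamma(\sqrt n/2)-\Gamma(\sqrt n)\right]+C\sqrt{d_0}\,(d_0/n)^{1/6}\ln^{2/3}(en/d_0).\]
On block $j$, the bracket is at most $\Gamma(2^{(j-2)/2})-\Gamma(2^{(j+1)/2})$. These differences sum to at most $3\Gamma(0)$. The block maxima of the last term sum to at most $C\sqrt{d_0}$ over the blocks with $2^j\ge d_0$. The remaining blocks contribute at most $C\sqrt{d_0}$, because $\cE\le1$. \qed

\subsection{Proof of Theorem \ref{t:rule}}
The rule is likely to fail only when many plausible cells are about to become implausible, and this cannot happen often. The counting is that of randomized halving and weighted majority algorithms (Littlestone \& Warmuth, 1994), with orders of magnitude of $n$ as rounds.

\emph{Proof.} Divide the losses by $b$. All asymptotic estimates below are uniform in $\mu$. For $n$ in stage $j$, let $\Omega_n$ be the event that
\begin{align}
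|(\mu_n-\mu)(f_T-f_{T'})|&\le2^{j-1}/\sqrt n&&\text{for all }T,T',\label{e:glob}\\
|(\mu_n-\mu)(f_T-f_{T'})|&\le2^j\xi_j/\sqrt n&&\text{for all }T,T'\text{ in a common cell}.\label{e:loc}
\end{align}
We claim that $P(\Omega_n)\to1$. For (\ref{e:glob}), use (\ref{e:max}) with $\xi=1$ and Markov's inequality.

For (\ref{e:loc}), note that the class $\{(f_T-f_{T'})^2\}$ has type $(1,4A,2d)$ and contains zero. By (\ref{e:max}),
\[\E\sup_{T,T'}|(\mu_{n_j}-\mu)(f_T-f_{T'})^2|=O(n_j^{-1/2})=o(\xi_j^2).\]
So with probability $1-o(1)$, every cell has $L_2(\mu)$-diameter at most $2\xi_j$. At radius $2\xi_j$, the right side of (\ref{e:max}) is $O(\xi_j\sqrt{L_j/n}+L_j/n)=o(2^j\xi_j/\sqrt n)$. Markov's inequality proves the claim.

Let $K_j(\epsilon)$ count the cells $Q$ of stage $j$ with $\inf_Q\cE\le\epsilon$. On $[0,\infty)$ this is a non-decreasing step function with values between $1$ and $(A/\xi_j)^d$. It is the same function for all $n$ in the stage.

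On $\Omega_n$, (\ref{e:glob}) shows that every plausible cell has $\inf_Q\cE\le2^{j+1}/\sqrt n$. It also shows that every cell with $\inf_Q\cE\le2^j\xi_j/\sqrt n$ is plausible. If a cell of the latter kind is drawn, then (\ref{e:loc}) gives, for large $n$,
\[\cE(\hat T_n)\le\frac{2^{j+1}\xi_j}{\sqrt n}+\frac1n\le\frac{3\cdot2^{-j}e^{-L_j}}{\sqrt n}\le3\cdot2^{-j}n^{-\lambda_n}.\]
The factor $3\cdot2^{-j}$ eventually absorbs the normalization by $b$. The probability of success at size $n$ is therefore at least $\E e^{-h_n}-o(1)$, where
\[h_n=\ln K_j(2^{j+1}/\sqrt n)-\ln K_j(2^j\xi_j/\sqrt n)\ge0 .\]

A jump of $\ln K_j$ at $\epsilon>0$ contributes to $h_n$ only if $2^j\xi_j/\epsilon<\sqrt n\le2^{j+1}/\epsilon$. The reciprocals of these $n$ sum to at most $1+2\ln(2/\xi_j)$. The jumps sum to at most $d\ln(A/\xi_j)$. Hence, for every realization of the partition,
\[\sum_{n\text{ in stage }j}\frac{h_n}n\le\big(1+2\ln(2/\xi_j)\big)\,d\ln(A/\xi_j)=(2+o(1))\,dL_j^2 .\]
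Over the stages that meet $[3,N]$, we have $\sum_j2^j\le4\ln N$. For $L_j=\kappa2^{j/2}$ it follows that
\[\sum_{n=3}^N\frac{h_n}n\le(8d\kappa^2+o(1))\ln N .\]
Jensen's inequality gives $S_N\ge e^{-8d\kappa^2}-o(1)$. For $L_j=2^{aj}$ with $a<1/2$, the same sum is $o(\ln N)$, and so $S_N\to1$. \qed

\subsection{Proof of Theorem \ref{t:low}}
We first isolate the property that makes a problem hard. For a tuple $g=(g_1,\ldots,g_D)$ of $C^2$ functions on $\R$, let $\|g\|$ be the largest supremum norm among all $g_l$, $g_l'$ and $g_l''$.

\begin{defn}\label{d:tun}
A learning problem has $D$ \emph{tunable directions} if there are $\sigma>0$, a compact interval $I$ of positive length, measurable maps $s_1,\ldots,s_D:\cT\to\R$, and sources $\mu_g$, indexed by the non-negative tuples with $\|g\|\le\sigma$, such that:
\begin{itemize}
\item[(i)] $\mathrm{KL}(\mu_g\,\|\,\mu_{\tilde g})\le\|g-\tilde g\|^2/\sigma^2$;
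\item[(ii)] if every $g_l$ has a zero in $I$, then $\cE(T)\ge\sigma g_l(s_l(T))$ under $\mu_g$, for all $T$ and $l$.
\end{itemize}
\end{defn}

\begin{lema}\label{l:hide}
If a problem has $D$ tunable directions, then for every rule and every $\kappa>0$ some source satisfies $\limsup_NS_N\le e^{-D\kappa^2/30}$ for the exponents (\ref{e:lambda}).
\end{lema}

\begin{lema}\label{l:gadget}
For $m\ge1$ and $k\ge2$, $k$-means in the unit ball of $\R^m$ has $\lceil m/2\rceil\lfloor k/2\rfloor$ tunable directions.
\end{lema}

Theorem~\ref{t:low} follows, since $\lceil m/2\rceil\lfloor k/2\rfloor\ge mk/6$.

The proof of Lemma~\ref{l:hide} places infinitely many hidden choices in one random source, a device familiar from individual lower bounds (Antos \& Lugosi, 1998). Here each choice uses up resolution in one direction, and this cost determines the rate.

\medskip
\emph{Proof of Lemma \ref{l:hide}.} Fix an integer $B\ge2$ and put
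\[\beta=\frac{2\ln(3B)}D,\qquad a=\frac{2\beta}\kappa,\qquad t_i=(ai)^2 .\]
Constants $C$ in this proof do not depend on $i$, $n$ or the random choices.

\emph{The source.} Each direction has a current interval, initially $I$. At step $i=1,2,\ldots$, take the direction $l(i)\equiv i\pmod D$ and cut its current interval into $B$ equal pieces. Choose one uniformly at random, independently of the past, and let $J_i$ be its interior. The closed middle third of $J_i$ becomes the current interval of that direction.

Let $\phi_i:\R\to[0,1]$ be a rescaled copy of a fixed smooth function, equal to $0$ on this middle third and to $1$ outside $J_i$. Since $|J_i|=3|I|(3B)^{-\lceil i/D\rceil}$, we have $\|\phi_i\|\le Ce^{\beta i}$. Set
\[\epsilon_i=c_0\,i^{-2}e^{-\beta i-t_i/2},\qquad g_l=\sum_{i:\,l(i)=l}\epsilon_i\phi_i ,\]
where $c_0>0$ is small enough that $\sum_i\epsilon_i\|\phi_i\|\le\sigma$. Each $g_l$ vanishes at the common point of its nested intervals, so (ii) applies to $\mu_g$.

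Let $g^{(i)}$ be the tuple formed from the steps before $i$. Then $\|g-g^{(i)}\|\le Ce^{-t_i/2}/i$. By (i) and Pinsker's inequality,
\begin{equation}\label{e:tv}
\mathrm{TV}\big(\mu_g^{\otimes n},\mu_{g^{(i)}}^{\otimes n}\big)\le C/i\qquad\text{whenever }\ln n\le t_i .
\end{equation}

\emph{Sample sizes at which $J_i$ must be guessed.} Fix $0<\theta<\min\{1,\kappa^2/(4\beta)\}$. Let $W_i$ be the set of $n\ge3$ with
\[t_i-\theta(t_i-t_{i-1})<\ln n\le t_i .\]
For $n\in W_i$,
\[\lambda_n\ln n=\tfrac12\ln n+\kappa\sqrt{\ln n}\ge\tfrac12t_i-\theta a^2i+\kappa a(i-1).\]
Here $\kappa a-\theta a^2=2\beta-4\theta\beta^2/\kappa^2>\beta$. Thus $n^{-\lambda_n}<\sigma\epsilon_i$ on $W_i$ for all large $i$. By (ii), success at such an $n$ forces $s_{l(i)}(\hat T_n)\in J_i$.

Let $\pi_n$ be the probability of this last event when the sample comes from $\mu_{g^{(i)}}$. By (\ref{e:tv}), the probability of success under $\mu_g$ is at most $\pi_n+C/i$. The tuple $g^{(i)}$ is determined by $J_1,\ldots,J_{i-1}$, and the $B$ candidates for $J_i$ are disjoint. Therefore
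\[\E[\pi_n\mid J_1,\ldots,J_{i-1}]\le1/B .\]

\emph{Averaging.} The variables $Z_i=\sum_{n\in W_i}(\pi_n-1/B)/n$ are determined by $J_1,\ldots,J_i$. They have non-positive conditional means and satisfy $|Z_i|\le Ci$. As $\sum_ii^2/t_i^2<\infty$, the strong law for martingales gives
\[\limsup_{i\to\infty}\,(Z_1+\cdots+Z_i)/t_i\le0\quad\text{almost surely}.\]
Also $\sum_{n\in W_i}1/n=\theta(t_i-t_{i-1})+O(1)$ and $t_{i+1}/t_i\to1$. Bounding the success probability by one outside the sets $W_i$, we get $\limsup_NS_N\le1-\theta(1-1/B)$ almost surely. The source does not depend on $\theta$. Letting $\theta$ increase along a sequence, we find a source with
\[\limsup_NS_N\le1-\Big(1-\frac1B\Big)\min\Big\{1,\frac{D\kappa^2}{8\ln(3B)}\Big\}.\]

Write $x=D\kappa^2$. If $x\le8\ln6$, take $B=2$. The bound is then $1-x/(16\ln6)\le e^{-x/30}$. Otherwise take $B=\lfloor e^{x/8}/3\rfloor\ge2$. The bound is then $1/B$, and $e^{x/8}<3(B+1)\le B^{15/4}$ gives $1/B\le e^{-x/30}$. \qed

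\medskip
\emph{Proof of Lemma \ref{l:gadget}.} We work in a large ball, since rescaling changes only $\sigma$. Put $M=\lceil m/2\rceil$. We first build a source for two centers with $M$ tunable directions. It consists of two heavy atoms and $M$ short segments of small mass.

\emph{A profile on the line.} Let $\alpha\in(0,1/3)$ be small, to be fixed below. Let $\varrho(u)=\frac12(1+u^2)^{-3/2}$ for $|u|\le\alpha$. Let $\varrho$ be half of this expression for $\alpha<|u|\le3\alpha$, and zero elsewhere. Define
\[\omega=\int\varrho,\qquad\gamma=1-\int|u|\varrho(u)\,du,\qquad\Delta(s)=\sqrt{1+s^2}-\gamma-\int|s-u|\varrho(u)\,du .\]
Then $\Delta(0)=\Delta'(0)=0$, and $\Delta''(s)=(1+s^2)^{-3/2}-2\varrho(s)$ almost everywhere. So $\Delta$ is even and convex, vanishes on $I=[-\alpha,\alpha]$, and is positive outside $I$.

Let $\chi:\R\to[0,1]$ be smooth and even, equal to one on $[-2\alpha,2\alpha]$, and supported in $(-3\alpha,3\alpha)$. Put $\varrho_l=\varrho-\frac12(\chi g_l)''$. We take $\sigma$ so small, depending on $\alpha$, that $\varrho_l\ge\varrho/2$ and $\sigma\le\Delta(2\alpha)$. Integration by parts shows that $\varrho_l$ has mass $\omega$ and first moment zero, and that
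\begin{equation}\label{e:prof}
\gamma+\int|s-u|\varrho_l(u)\,du=\sqrt{1+s^2}-(\Delta+\chi g_l)(s).
\end{equation}
Our choice of $\sigma$ also gives $\Delta+\chi g_l\ge g_l$ on $\R$.

\emph{A source for two centers.} As $2M\le m+1$, there are orthonormal vectors $\mathbf a_1,\ldots,\mathbf a_M,\mathbf b_1,\ldots,\mathbf b_M$ in $\R^m\times\R$ with
\[\sum_l\mathbf a_l=\sqrt M\,(e_1,0),\qquad\sum_l\mathbf b_l=\sqrt M\,(0,1).\]
The last coordinate of $\mathbf a_l$ is $0$, and that of $\mathbf b_l$ is $1/\sqrt M$. We may therefore define $X_l(u)\in\R^m$ by
\[(X_l(u),1)=\sqrt M\,(\mathbf b_l-u\,\mathbf a_l).\]
Note that $\sum_lX_l(0)=0$, and that $\|X_l(u)\|\le\sqrt{2M}$ for $|u|\le1$.

Let $\nu_g$ consist of atoms of mass $(1-\omega)/2$ at $\pm\frac{\gamma}{1-\omega}e_1$, together with the images of the measures $M^{-1}\varrho_l(u)\,du$ under $X_l$. This is a probability measure with mean zero.

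\emph{The full source.} Take $\lfloor k/2\rfloor$ translates of such measures, each with weight $2/k$ and its own $M$ functions $g_l$. If $k$ is odd, add an atom of mass $1/k$. Place the translation vectors and this atom at mutual distances at least $20\sqrt M$, and call the result $\mu_g$. Only the densities $\varrho_l$ depend on $g$, and they are bounded below on $[-3\alpha,3\alpha]$. Bounding the divergence by the $\chi^2$ divergence of these densities proves (i) for small $\sigma$.

As $\alpha\to0$, the mass of the segments tends to zero and the atoms tend to $k$ distinct points. Put $\eta=1/(6\sqrt M)$. Call $T$ \emph{local} if it has a center within $\eta$ of each limit point; it then has exactly one near each.

For small $\alpha$, each atom has mass at least $1/(2k)$ and lies within $\eta/2$ of its limit. Moreover $\inf R\le\eta^2/(16k)$, uniformly in $g$. A non-local $T$ has $R(T)\ge\eta^2/(8k)$, and therefore
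\begin{equation}\label{e:nonlocal}
\cE(T)\ge\eta^2/(16k).
\end{equation}
For these $T$ we set $s_l(T)=0$, and (ii) holds for small $\sigma$. For a local $T$, each translate is encoded by its own two centers. It remains to study one pair.

\emph{The error of a local pair.} Write the centers as $z\pm v$, with $\|z\|\le\eta$ and $\|v-e_1\|\le\eta$. Put
\[\mathbf w=(v,-\langle z,v\rangle),\qquad q_l=\langle\mathbf w,\mathbf a_l\rangle,\qquad s_l=\langle\mathbf w,\mathbf b_l\rangle/q_l .\]
Since $\|\mathbf w-(e_1,0)\|\le3\eta$, we have $q_l\ge1/(2\sqrt M)$. The loss of the pair at $x$ is
\[\|x-z\|^2+\|v\|^2-2|\langle(x,1),\mathbf w\rangle| .\]
The inner product has opposite signs at the two atoms. Their contribution to $\int|\langle(x,1),\mathbf w\rangle|\,d\nu_g$ is thus $\gamma\langle v,e_1\rangle=\gamma M^{-1/2}\sum_lq_l$. Segment $l$ contributes $M^{-1/2}q_l\int|s_l-u|\varrho_l(u)\,du$. By (\ref{e:prof}), the expected loss of the pair is
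\begin{equation}\label{e:pair}
\int\|x\|^2d\nu_g-1+\Theta+\frac2{\sqrt M}\sum_lq_l\,(\Delta+\chi g_l)(s_l),
\end{equation}
where
\[\Theta=1+\|z\|^2+\|v\|^2-\frac2{\sqrt M}\sum_lq_l\sqrt{1+s_l^2}.\]
We have $\Theta\ge0$, because the Cauchy--Schwarz and Bessel inequalities give
\[\frac1{\sqrt M}\sum_lq_l\sqrt{1+s_l^2}\le\|\mathbf w\|\le\|v\|\sqrt{1+\|z\|^2}\le\frac{1+\|z\|^2+\|v\|^2}2 .\]

Every prescribed $(s_1,\ldots,s_M)\in I^M$ is realized by a local pair with $\Theta=0$. Indeed, consider the unit vector
\[(h,h_0)=\frac1{\sqrt M}\sum_l\frac{\mathbf a_l+s_l\mathbf b_l}{\sqrt{1+s_l^2}},\]
and take $v=h/\|h\|^2$ and $z=-h_0v$. Then $\mathbf w=(h,h_0)/\|h\|^2$, which has the prescribed $s_l$. Each of $1+\|z\|^2$, $\|v\|^2$ and $M^{-1/2}\sum_lq_l\sqrt{1+s_l^2}$ equals $\|h\|^{-2}$, so $\Theta=0$. The pair is local for small $\alpha$, since $(h,h_0)\to(e_1,0)$ uniformly as $\alpha\to0$.

Now fix $\alpha$, and then $\sigma$, small enough for all the requirements above. If every $g_l$ has a zero in $I$, one local implementation makes the last two terms of (\ref{e:pair}) vanish for all pairs. Comparing with it, every local $T$ satisfies
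\[\cE(T)\ge\frac2k\cdot\frac{2q_l}{\sqrt M}\,(\Delta+\chi g_l)(s_l)\ge\frac2{kM}\,g_l(s_l).\]
This proves (ii) once $\sigma\le2/(kM)$. \qed

\begin{remk}\label{r:vc}
Let $(l,u)$ be uniform on $\{1,\ldots,V\}\times[0,1]$, with a label in $\{-1,1\}$ of conditional mean $g_l'(u)$. The classifiers $(l,u)\mapsto\mathrm{sgn}(u-s_l)$, with $s\in[0,1]^V$, have VC dimension $V$. Their error is a constant plus $V^{-1}\sum_lg_l(s_l)$. This problem therefore has $V$ tunable directions, and Lemma~\ref{l:hide} applies.
\end{remk}

\subsection{Proof of Theorem \ref{t:ermlow}}
We use the source $\nu_g$ above, with a very flat minimum. Sampling noise tilts the error profile and moves ERM out of the flat region.

\emph{Proof.} First let $m=1$ and $k=2$. Increasing $a_j$ if necessary, assume $a_j\ge2^{-j/2}$. Choose $1\ge\eta_j\downarrow0$ so slowly that $\ell_j=a_j/\eta_j^2$ is summable, and put $r_j=\sum_{i\ge j}\ell_i$. Let $\varphi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
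\[g(s)=c_0\sum_{j\ge0}\eta_j2^{-j/2}\ell_j\ \varphi\Big(\frac{|s|-r_{j+1}}{\ell_j}\Big).\]
On $r_{j+1}\le|s|\le r_j$ we have $|g'|\le Cc_0\eta_j2^{-j/2}$ and $|g''|\le Cc_0\eta_j$. So $g$ is $C^2$, and $\|g\|\le\sigma$ for small $c_0$. Also $g(0)=0$, and
\begin{equation}\label{e:gbig}
g(s)\ge c_0a_j2^{-j/2}/\eta_j\qquad\text{for }|s|\ge r_j .
\end{equation}

Take the symmetric source $\mu=\nu_g$. For $z\in\R$, put
\[U(z)=\int|x-z|\,d\mu,\qquad\Phi(z)=\int(x-z)^2d\mu-U(z)^2,\]
and define $U_n,\Phi_n$ in the same way from $\mu_n$. The pair $z\pm v$, with $v\ge0$, has empirical error $\Phi_n(z)+(v-U_n(z))^2$. Hence the midpoint $z_n$ of $T_n$ minimizes $\Phi_n$.

Let $j=\lfloor\log_2n\rfloor$. The following estimates are uniform over $|z|\le r_j$, and $r_j\to0$. By (\ref{e:prof}), $U(z)=\sqrt{1+z^2}-g(z)$ on $I$. It follows that
\[\Phi'(z)=O(\eta_j2^{-j/2})=o(n^{-1/2}),\qquad U(z)=1+o(1),\qquad U'(z)=o(1).\]
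The derivative $U_n'-U'$ is twice the difference between the empirical and true distribution functions. Since $\mu$ has no atom near zero, Donsker's theorem gives
\[(U_n'-U')(z)=-\frac1n\sum_i\mathrm{sgn}\,x_i+o_P(n^{-1/2}).\]
Together with the central limit theorem at $z=0$, this also gives $(U_n-U)(z)=O_P(n^{-1/2})$. Now
\[\Phi_n'-\Phi'=-\frac2n\sum_ix_i-2(U_nU_n'-UU').\]
Away from the sample points, we therefore have
\[\sqrt n\,\Phi_n'(z)=\frac2{\sqrt n}\sum_i(\mathrm{sgn}\,x_i-x_i)+o_P(1).\]
The first term does not depend on $z$ and has a non-degenerate normal limit. With probability tending to one, $\Phi_n$ is thus strictly monotone on $[-r_j,r_j]$, and so $|z_n|\ge r_j$.

For a local pair on the line, $s_1=-z$. By (ii) and (\ref{e:gbig}), or by (\ref{e:nonlocal}) if $T_n$ is not local, we conclude that with probability tending to one,
\[\cE(T_n)\ge\frac{\sigma c_0}{\eta_j}\cdot\frac{a_j}{\sqrt n}.\]
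The first factor tends to infinity, so it also absorbs the rescaling to the unit ball.

For general $m$ and $k$, place $\nu_g$ on a line in $\R^m$ with weight $2/k$, and add $k-2$ distant atoms of mass $1/k$. For small $\alpha$, (\ref{e:nonlocal}) holds as before. A local ERM restricts to an ERM for the observations drawn from $\nu_g$, and these two centers are centroids, so they lie on the line. The number of such observations is $(2/k+o_P(1))n$. Conditionally on that number, the preceding argument applies with only constant factors changed. \qed

\section{Conclusion}\label{s:conc}
In finite dimension, no source can hold a coding scheme at the rate $n^{-1/2}$ over most orders of magnitude of the sample size. ERM gains one logarithm, and its guarantee is described exactly by a summability test. Choosing at random among plausible cells gains the factor $e^{\kappa\sqrt{\ln n}}$ with $\kappa$ of order $(mk)^{-1/2}$, and for $k$-means no rule improves this order.

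Three questions remain open. The absolute constants in Theorems~\ref{t:rule} and~\ref{t:low} do not match. Our lower bounds do not cover NMF or sparse coding, where better exponents may be possible. Finally, Theorem~\ref{t:rule} is a statement in probability, and we have not determined the best counterpart of Theorem~\ref{t:erm} for the expected error of an arbitrary rule.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Antos, A. (2005). Improved minimax bounds on the test and training distortion of empirically designed vector quantizers. \emph{IEEE Trans. Inform. Theory}, 51, 4022--4032.

Antos, A., Gy\"orfi, L., \& Gy\"orgy, A. (2005). Individual convergence rates in empirical vector quantizer design. \emph{IEEE Trans. Inform. Theory}, 51, 4013--4022.

Antos, A., \& Lugosi, G. (1998). Strong minimax lower bounds for learning. \emph{Machine Learning}, 30, 31--56.

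Bartlett, P., Linder, T., \& Lugosi, G. (1998). The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Trans. Inform. Theory}, 44, 1802--1813.

Bousquet, O., Hanneke, S., Moran, S., van Handel, R., \& Yehudayoff, A. (2021). A theory of universal learning. \emph{STOC}.

Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., \& Sellke, M. (2020). Chasing nested convex bodies nearly optimally. \emph{SODA}.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., \& Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.}, 42, 1564--1597.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1, 290--330.

Gribonval, R., Jenatton, R., Bach, F., Kleinsteuber, M., \& Seibert, M. (2015). Sample complexity of dictionary learning and other matrix factorizations. \emph{IEEE Trans. Inform. Theory}, 61, 3469--3486.

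Hanneke, S., \& Moran, S. (2026). A theory of universal agnostic learning. Preprint.

Hanneke, S., \& Xu, M. (2025). Universal rates of ERM for agnostic learning. \emph{COLT}. arXiv:2506.14110.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 217--232.

Levrard, C. (2013). Fast rates for empirical vector quantization. \emph{Electron. J. Statist.}, 7, 1716--1746.

Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. \emph{Ann. Statist.}, 43, 592--619.

Littlestone, N., \& Warmuth, M. K. (1994). The weighted majority algorithm. \emph{Inform. and Comput.}, 108, 212--261.

Liu, T., Tao, D., \& Xu, D. (2016). Dimensionality-dependent generalization bounds for $k$-dimensional coding schemes. arXiv:1601.00238.

Maurer, A., \& Pontil, M. (2010). $K$-dimensional coding schemes in Hilbert spaces. \emph{IEEE Trans. Inform. Theory}, 56, 5839--5846.

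\emph{Optimal rates for learning $k$-means} (2027). Preprint, arXiv:2612.45100.

Pollard, D. (1982). A central limit theorem for $k$-means clustering. \emph{Ann. Probab.}, 10, 919--926.

Sellke, M. (2020). Chasing convex bodies optimally. \emph{SODA}.

\endgroup
\end{document}
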